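# What the Invariant Statistical Loss Learns from Shared Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariant statistical loss (ISL) trains a generator by ranking real data among $K$ generated samples and flattening the histogram of ranks. In the published pseudocode, the same $K$ samples serve a whole mini-batch of $M$ data points. We ask which distribution this procedure targets, and prove that, with exact ranks, it is never the data distribution. For every $\ell$-norm and every batch size, all local minimizers have bounded support. Under the Euclidean norm they omit a data mass $(1+o(1))/K$ in each tail, uniformly in $M$. Under the $\ell_1$ norm, large batches collapse the generator onto $K$ quantiles of the data. The collapse sets in at $M\asymp K^3$, and we compute the limiting distribution throughout this transition. Finally, we show that merging the two extreme bins leads to a smooth, invariant loss whose only minimizer is the data distribution, for every fixed $K\ge2$ and $M\ge2$.

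## 1 Introduction

An implicit generative model produces a sample $\tilde y=g_\theta(z)$ by passing noise $z$ through a parametric map. Its probability density function (pdf) is unavailable, so it has to be fitted by comparing generated and real samples. The ISL of de Frutos et al. (2024a) makes this comparison through ranks. If the model is correct, the rank of a data point among $K$ generated samples is uniform on $\{0,\dots,K\}$, and uniformity for all $K$ implies that the model is correct. The loss is the distance from the rank histogram of a mini-batch to the uniform one.

That theory concerns a single rank, while the loss depends on the joint distribution of $M$ ranks. The distinction is harmless if each data point receives fresh generated samples, as described in the text of de Frutos et al. (2024b). However, Algorithm 1 of the original paper draws $K$ samples once per mini-batch, and so does the pipeline diagram of the later one. The former uses the $\ell_2$ norm and the latter the $\ell_1$ norm. Sharing saves a factor $M$ in generator evaluations and leaves the distribution of each rank unchanged. What does a generator learn from shared samples?

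In this work we answer this question for unrestricted generators. The bias is itself invariant: in the quantile scale of the data, it does not depend on the data distribution. Every $\ell$-norm cuts off both tails (Theorem 1). For the Euclidean norm we find the omitted mass (Theorems 2 and 3). For the $\ell_1$ norm, the two cut edges induce an oscillation of period $1/(K+1)$. It spreads through the distribution when $M\asymp K^3$ and turns it into $K$ atoms as $M\to\infty$ (Theorems 4 and 5). Removing the edges removes the bias, and gives a converse theorem that needs only one value of $K$ (Theorem 6).

## 2 Preliminaries

We first define the expected loss and then rewrite it so that the data distribution disappears.

### 2.1 Problem statement

Fix $K\ge2$ and $M\ge2$, and put $h=1/(K+1)$ and $\mathbf u=h\mathbf 1_{K+1}$. Let $y_1,\dots,y_M$ be independent and identically distributed (i.i.d.) with pdf $p$ and cumulative distribution function (cdf) $F$. Independently, let $\tilde y_1,\dots,\tilde y_K$ be i.i.d. with cdf $\tilde F$. The model $\tilde F$ may be any distribution on $[-\infty,\infty]$.

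For $k=0,\dots,K$, let $n_k$ count the data points that exceed exactly $k$ generated samples. We study
$$J=\mathbb E\,\Phi(\mathbf n),\qquad \Phi(\mathbf n)=\|\mathbf n/M-\mathbf u\|_\ell,\qquad 1\le\ell\le\infty. \tag{1}$$
We also allow $\Phi$ to be the squared Euclidean norm.

The ISL surrogate smooths the ranks with the sigmoid $\sigma_\alpha(x)=1/(1+e^{-\alpha x})$ and the bins with Gaussian kernels of width $\nu$. For fixed $K$ and $M$, its expectation tends to (1), uniformly in $\tilde F$, as $\alpha\to\infty$ and then $\nu\to0$. Indeed, all soft ranks are within $Ke^{-\alpha\delta}$ of the exact ones, outside an event of probability at most $KM\sup_x[F(x+\delta)-F(x-\delta)]$. Sections 3 and 4 concern this limit.

### 2.2 An invariant description of the generator

Let $\rho$ be the distribution of $\tilde F(y)$ for $y\sim p$, and let $R(s)=\rho[0,s]$. Write $\tilde y_i=\tilde F^{-1}(U_i)$ with $U_i$ i.i.d. uniform on $[0,1]$. Almost surely, $\tilde y_i<y$ if and only if $U_i\le\tilde F(y)$.

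The *cuts* $U_i$ split $[0,1]$ into $K+1$ *cells*. Let $\mathbf D=(D_0,\dots,D_K)$ be their $\rho$-masses, from left to right. Given the cuts, $\mathbf n$ is multinomial with parameters $(M,\mathbf D)$. Hence $J$ depends only on $\rho$.

The variables $X_i=F(\tilde y_i)$ equal $R(U_i)$ almost surely, and $\mathbf D$ is the vector of their spacings in $[0,1]$. We write $X$ for a generic $X_i$ and $\mu$ for its distribution. The model is correct if and only if $X$ is uniform. The numbers
$$\tau_-=\rho\{0\},\qquad \tau_+=\rho\{1\}$$
are the data masses to the left and to the right of the model's support.

Every distribution $\rho$ on $[0,1]$ is attained, by $\tilde y=F^{-1}(R(U))$. The cuts almost surely avoid the atoms of any given $\rho$, so $J$ is weakly continuous and has a minimizer.

We call a generator *stationary* if, for every $s\in[0,1]$, the right derivative of $J((1-\epsilon)\rho+\epsilon\delta_s)$ at $\epsilon=0$ is nonnegative. This perturbation moves each $X_i$ by at most $\epsilon$. All global and local minimizers are therefore stationary.

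Let $\mathbf n'$ and $\mathbf n''$ be the counts for $M-1$ and $M-2$ data points. Let $\mathbf e_k$ be the $k$-th unit vector and $k(s)$ the index of the cell containing $s$. Define
$$\gamma_k(\mathbf D)=\mathbb E[\Phi(\mathbf n'+\mathbf e_k)\mid\mathbf D],\qquad V(s)=\mathbb E\,\gamma_{k(s)}(\mathbf D).$$
The function $V$ is continuous, $\int V\,d\rho=J$, and the derivative above equals $M(V(s)-J)$. Thus stationarity means
$$V\ge J\ \text{ on }[0,1],\qquad V=J\ \text{ on }\operatorname{supp}\rho. \tag{2}$$

The next lemma is a strict form of the Schur-convexity property of multinomial expectations due to Rinott (1973).

**Lemma 1.** *For $i\ne j$, the difference $\gamma_i-\gamma_j$ strictly increases when mass is moved from $D_j$ to $D_i$. In particular, it has the sign of $D_i-D_j$.*

*Proof.* Its derivative in the direction $\mathbf e_i-\mathbf e_j$ is
$$(M-1)\,\mathbb E\big[\Phi(\mathbf n''+2\mathbf e_i)-2\Phi(\mathbf n''+\mathbf e_i+\mathbf e_j)+\Phi(\mathbf n''+2\mathbf e_j)\mid\mathbf D\big].$$
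The integrand is nonnegative by convexity. On the segment from $M\mathbf e_i$ to $M\mathbf e_j$, the function $\Phi$ has equal end values and is strictly smaller at the midpoint, hence at every interior point. The integrand is therefore positive for some $\mathbf n''$ supported on $\{i,j\}$. This outcome has positive probability when $D_i,D_j>0$. Finally, $\gamma_i=\gamma_j$ when $D_i=D_j$, by symmetry. ∎

With fresh samples, $\mathbf D$ is replaced by the deterministic probability vector of one rank. Lemma 1 then shows that the minimizers are exactly the models with a uniform rank, which include the correct one. The bias found below is thus caused by sharing.

## 3 Stationary generators

Section 3.1 describes the support of a stationary generator for an arbitrary $\ell$-norm. Section 3.2 locates its endpoints for the Euclidean norm.

### 3.1 Every norm removes the tails

**Theorem 1.** *Every stationary generator has $\tau_->0$ and $\tau_+>0$, and hence bounded support. Moreover, $X$ has no atoms and its support is exactly $[\tau_-,1-\tau_+]$. In particular, the correct model is never stationary.*

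*Proof.* We first show that $\operatorname{supp}\rho=[0,1]$. Note that the cell containing a given point of $\operatorname{supp}\rho$ has positive mass almost surely.

Suppose $a=\min\operatorname{supp}\rho>0$. Either $0$ and $a$ share a cell or, with positive probability, $D_{k(0)}=0<D_{k(a)}$. Lemma 1 gives $V(0)<V(a)=J$, contradicting (2). So $0\in\operatorname{supp}\rho$, and likewise $1\in\operatorname{supp}\rho$.

Next suppose that $a<b$ lie in the support and $\rho(a,b)=0$. Condition on the cuts outside $(a,b)$ and on the number $m$ of cuts inside. This determines $\mathbf D$. If $m=0$, the midpoint $c$ shares a cell with both $a$ and $b$. If $m\ge1$, it shares the cell of $a$ with probability $2^{-m}$, shares that of $b$ with the same probability, and otherwise lies in a cell of mass zero. Since $\mathbb P(m\ge2)>0$, Lemma 1 gives $V(c)<(V(a)+V(b))/2=J$, again a contradiction. Hence $\rho$ has full support and $V\equiv J$.

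For $x\in[0,1)$, place one cut at $x$, assign the point $x$ to the cell on its left, and draw the other $K-1$ cuts uniformly. Let $\Gamma(x)=\mathbb E[\gamma_{\rm right}-\gamma_{\rm left}]$, where the indices refer to the two cells adjacent to this cut. Telescoping over the cuts between $s$ and $t$ yields
$$V(t)-V(s)=K\int_s^t\Gamma(x)\,dx .$$
Since $\Gamma$ is right-continuous, we obtain
$$V\equiv J\ \text{ on }[0,1],\qquad\Gamma\equiv0\ \text{ on }[0,1). \tag{3}$$

At $x=0$, the left cell has mass $\tau_-$ and the right cell has positive mass. By Lemma 1, $\Gamma(0)=0$ forces $\tau_->0$. Reflection gives $\tau_+>0$.

For $0<x<1$, the left limit $\Gamma(x-)$ is obtained by assigning $x$ to the right cell instead. If $\rho\{x\}>0$, Lemma 1 would give $\Gamma(x-)>\Gamma(x)$. Therefore $R$ is continuous and strictly increasing on $[0,1)$, with range $[\tau_-,1-\tau_+)$. The claims about $X=R(U)$ follow. ∎

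### 3.2 The omitted mass under the Euclidean norm

Two points $s$ and $t$ share a cell with probability $(1-|s-t|)^K$. Accordingly, put
$$H(s)=\mathbb E D_{k(s)}=\int(1-|s-t|)^K\,d\rho(t),\qquad \mathcal E(\rho)=\int H\,d\rho=\mathbb E\sum_kD_k^2 .$$
We begin with the squared norm, for which the bounds are explicit.

**Theorem 2.** *For the squared Euclidean norm there is exactly one stationary $\rho$. It does not depend on $M$, and*
$$\frac1{K+4}\le\tau_-=\tau_+\le\frac1K .$$
*For $K=2$, the learned model is the data distribution conditioned on its interquartile range.*

*Proof.* Here $J=1/M-h+(1-1/M)\mathcal E(\rho)$. By (2) and (3), $\rho$ is stationary if and only if $H$ is constant. For two such measures, the quadratic form $\mathcal E(\rho-\rho')$ vanishes. It is at least $\mathbb E\big[\big((\rho-\rho')[0,\min_iU_i)\big)^2\big]$, so $\rho=\rho'$. The stationary measure is thus the minimizer and is symmetric, and $H\equiv\mathcal E_*:=\min\mathcal E$.

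Let $\lambda$ be Lebesgue measure on $[0,1]$. For $\rho_0=(\delta_0+\delta_1+K\lambda)/(K+2)$, direct integration gives
$$H_0(s)=\frac{2K+(1-s)^K(1+Ks)+s^K(1+K(1-s))}{(K+1)(K+2)} .$$
Since $\mathcal E_*=\int H\,d\rho_0=\int H_0\,d\rho$, we have
$$\frac2{K+4}\le\frac{2K}{(K+1)(K+2)}\le\mathcal E_*\le\mathcal E(\lambda)=\frac2{K+2}. \tag{4}$$

The equation $\Gamma(0)=0$ says that the two cells adjacent to a cut at $0$ have equal mean mass. Hence
$$2\tau_-=\int(1-t)^{K-1}d\rho(t)=\mathcal E_*+\int t(1-t)^{K-1}d\rho(t),$$
which gives the lower bound. For the upper bound, the inequality $(1-s)(1-t+s)\ge1-t$ for $0\le s\le t$ gives
$$\mathcal E_*=\int_0^1K(1-s)^{K-1}H(s)\,ds\ge\frac K2\int t(1-t)^{K-1}d\rho(t).$$
Thus $2\tau_-\le(1+2/K)\mathcal E_*\le2/K$.

When $K=2$ we have $H_0\equiv5/12$. Hence $\rho=\rho_0$, and $X$ is uniform on $[1/4,3/4]$. ∎

Algorithm 1 of de Frutos et al. (2024a) does not square the norm, so its expected loss couples all the bins. The omitted mass is nevertheless the same to first order.

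**Theorem 3.** *There is an absolute constant $C$ such that, for $\ell=2$ and all $K,M\ge2$, every stationary generator satisfies*
$$\Big|\tau_\pm-\frac1{K+1}\Big|\le CK^{-3/2}.$$

Appendix A.1 contains the proof.

## 4 Collapse under the $\ell_1$ norm

In this section we measure $X$ in units of $h$. Put $L=K+1$ and $G(x)=K\mu[0,x/L]$ for $0\le x\le L$, and write $\Delta_tG(x)=G(x+t)-G(x)$. On $[0,K]$ define
$$f(w)=(1-w/K)^K,\qquad\Lambda(w)=f(w)-f(1)-f'(1)(w-1).$$
By strict convexity, $\Lambda(w)>0$ for $w\ne1$.

**Lemma 2.** *For $0<t<L$,*
$$L\,\mathbb E\sum_k(D_k-ht)_+=(L-t)f(1)+L(t-1)f'(1)+W_t(G),$$
*where*
$$W_t(G)=|f'(1)|\Big[\int_0^tG+\int_{L-t}^L(K-G)\Big]+\int_0^{L-t}\Lambda(\Delta_tG)\ \ge0 .$$

*Proof.* The sum $\sum_k(LD_k-t)_+$ is the length of the set of $x\in[0,L-t]$ for which $(x,x+t]$ contains no $LX_i$. Its mean is $\int_0^{L-t}f(\Delta_tG)$. Now expand $f$ about $1$ and use
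$$\int_0^{L-t}\Delta_tG=Kt-\int_0^tG-\int_{L-t}^L(K-G).\qquad∎$$

### 4.1 Infinite batches

Let $J_\infty=\mathbb E\|\mathbf D-\mathbf u\|_1$.

**Theorem 4.** *The minimum of $J_\infty$ is $2(1-h)(1-1/K)^K$. It is attained if and only if $X$ is uniform on the $K$ points*
$$\frac1{K+1},\ \frac2{K+1},\ \dots,\ \frac K{K+1}.$$
*For $\ell=1$ and fixed $K$, the distribution of $X$ under any minimizer of (1) converges weakly to this one as $M\to\infty$.*

*Proof.* We have $J_\infty=2\,\mathbb E\sum_k(D_k-h)_+=2h[Kf(1)+W_1(G)]$. Now $W_1(G)=0$ if and only if, almost everywhere, $G=0$ on $(0,1)$, $G=K$ on $(K,L)$ and $\Delta_1G=1$. This is equivalent to $G(x)=\lfloor x\rfloor$ on $[0,L)$.

The last claim follows from compactness and the uniform bound $|J-J_\infty|\le\mathbb E\|\mathbf n/M-\mathbf D\|_1\le\sqrt{K/M}$. ∎

### 4.2 The critical batch size

It remains to find how large a batch causes the collapse. The histogram estimates each bin accurately once $M\gg K$, but the collapse requires much more. To describe it, we follow both the location $X$ and its phase $(K+1)X \bmod 1$ relative to the grid of Theorem 4.

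**Theorem 5.** *Let $\ell=1$. Suppose that $K\to\infty$, $M/K\to\infty$ and $K^3/M\to\beta^2$, with $\beta\in[0,\infty]$. Along any sequence of stationary generators, for every continuous $\varphi$ on $[0,1]$ and every integer $m$,*
$$\mathbb E\big[\varphi(X)\,e^{2\pi\mathrm im(K+1)X}\big]\longrightarrow\int_0^1\varphi(x)\,a_m(x)\,dx,\qquad a_m(x)=\frac{\cosh\big(\pi m\beta(2x-1)\big)}{\cosh(\pi m\beta)} .$$
*For $\beta=\infty$ we set $a_0=1$ and $a_m=0$ for $m\neq0$. If $\beta<\infty$, then also $K\tau_\pm\to1$.*

Appendix A.2 contains the proof.

Taking $m=0$ shows that $X$ always looks uniform at a coarse scale. At the scale of the grid there are three regimes.

- If $K\ll M\ll K^3$, the phase is asymptotically uniform.
- If $M\gg K^3$, the phase tends to zero in probability. The model concentrates on a set whose data mass vanishes.
- If $M\sim K^3/\beta^2$, location and phase have the limiting joint pdf $1+2\sum_{m\ge1}a_m(x)\cos(2\pi m\xi)$. This function is annihilated by $\partial_x^2+\beta^2\partial_\xi^2$ and tends to a point mass at phase zero as $x$ approaches $0$ or $1$.

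## 5 A circular invariant statistical loss

Both effects originate at the two ends of the line. We now remove these ends, first for exact ranks and then for a differentiable loss.

### 5.1 A converse theorem for fixed $K$

Merge the extreme bins to obtain the $K$ counts $\mathbf n^\circ=(n_0+n_K,n_1,\dots,n_{K-1})$.

**Theorem 6.** *Let $K,M\ge2$, and let $\phi$ be convex and not affine on $\{0,\dots,M\}$. With shared samples, $\mathbb E\sum_k\phi(n_k^\circ)$ is minimal if and only if $\tilde F=F$. In particular, this holds for $\mathbb E\|\mathbf n^\circ/M-\mathbf 1_K/K\|_\ell^\ell$ with $1\le\ell<\infty$.*

*Proof.* View the $X_i$ on the circle $\mathbb R/\mathbb Z$, and let $D_k^\circ$ be the lengths of the $K$ arcs between them. The polynomial $P(t)=\mathbb E\,\phi(\mathrm{Bin}(M,t))$ has $P''>0$ on $(0,1)$, because the second differences of $\phi$ are nonnegative and not all zero. Taylor's formula gives
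$$\mathbb E\sum_k\phi(n_k^\circ)=KP(0)+P'(0)+\int_0^1P''(t)\;\mathbb E\sum_k(D_k^\circ-t)_+\,dt .$$
On the circle, $\int_0^1\mu(x,x+t]\,dx=t$ for every $\mu$. Counting empty arcs as in Lemma 2 and applying Jensen's inequality, we get
$$\mathbb E\sum_k(D_k^\circ-t)_+=\int_0^1\big(1-\mu(x,x+t]\big)^K\,dx\ge(1-t)^K .$$
Equality holds for almost every $t$ if and only if $\mu(x,x+t]=t$ for almost every $(x,t)$, that is, if and only if $\mu$ is uniform. ∎

### 5.2 A differentiable version

Smoothing can be done without losing this property. Fix $\alpha>0$ and an integer $1\le d\le M-1$. Add independent noise with cdf $\sigma_\alpha$ to each data point, and sort the results as $y'_1<\dots<y'_M$. For $1\le j\le M$, set $c_{i,j}=\sigma_\alpha(y'_j-g_\theta(z_i))$ and $c_{i,j+M}=1+c_{i,j}$. Define
$$\mathcal L^\circ(\theta)=\frac1M\sum_{j=1}^M\prod_{i=1}^K\big(1-c_{i,j+d}+c_{i,j}\big).$$
This loss is smooth in the generated samples. It costs $K$ generator evaluations, one sort and $\mathcal O(MK)$ further operations.

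**Corollary 1.** *For arbitrary data and model distributions on $\mathbb R$, and every $\alpha>0$,*
$$\mathbb E\,\mathcal L^\circ\ge\prod_{i=0}^{K-1}\frac{M-d+i}{M+i},$$
*with equality if and only if $\tilde F=F$.*

*Proof.* Add independent noise with cdf $\sigma_\alpha$ to the generated samples as well, and close the line into a circle. Given the $y'_j$ and the $z_i$, the $j$-th product is the probability that no noisy generated sample lies between $y'_j$ and its $d$-th cyclic successor. The number of such empty arcs is $\sum_k(n_k^\circ-d)_+$, with $\mathbf n^\circ$ computed from the noisy samples.

By Theorem 6, $\mathbb E\mathcal L^\circ$ is minimal exactly when the two noisy distributions agree. The logistic characteristic function has no zeros, so this happens exactly when $\tilde F=F$. In that case the mass of the arc from a data point to its $d$-th successor is $\mathrm{Beta}(d,M-d)$, which gives the stated value. ∎

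## 6 Related Work

The ISL was extended to heavy tails and random projections by de Frutos et al. (2024b), and to a dual form by de Frutos et al. (2025). Stein and de Frutos (2026) obtained monotonicity in $K$, convergence rates and finite-sample bounds for rank-based $f$-divergences. These guarantees concern the distribution of one rank and its estimation, and they identify the model only as $K\to\infty$. Our results concern the minimizers of the mini-batch objective, and Theorem 6 identifies the model at a fixed $K$.

It is well known that a sample-based loss can have a different minimizer from its population version. Examples include the empirical Wasserstein distance (Bellemare et al., 2017) and scores for finite ensembles, which can reward overconfidence (Ferro, 2014). Frongillo et al. (2022) construct proper sample-based losses, and Remy et al. (2026) debias a coverage loss by removing its diagonal terms. That correction would not help in Theorem 2, where the diagonal contributes only a constant.

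The counts $n_k$ are the spacing frequencies of Dixon (1940) and Holst and Rao (1980). Their circular version is used in tests for directional data (Jammalamadaka et al., 2021). The functionals $\mathcal E$ and $J_\infty/2$ are the means of the statistics of Greenwood (1946) and Sherman (1950), and the empty-interval calculation is the standard device of Robbins (1944). A rank functional minimized only at equal distributions goes back to Lehmann (1951). Section 5 combines these classical ideas to repair the ISL. Our main contributions are Theorems 1–5: we know of no earlier description of the minimizers of (1), or of the transition in Theorem 5.

## 7 Examples

The following values come from the theorems, and no simulations are reported.

Consider the Cauchy$(1,2)$ target used by de Frutos et al. (2024a), with the squared Euclidean norm. For $K=2$, the optimal generator is supported on $[-1,3]$. For $K=10$, its support lies within $1\pm2\cot(\pi/14)$, hence inside $[-7.8,9.8]$, and at least one seventh of the data falls outside it. Neither a larger batch nor heavier-tailed input noise changes this optimum.

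For the $\ell_1$ norm, Theorem 5 gives
$$\mathbb E\cos\big(2\pi(K+1)X\big)\to\frac{\tanh(\pi\beta)}{\pi\beta}.$$
This statistic equals $0$ for the correct model and $1$ under complete collapse. Along $M=K^3$, its limit is about $0.32$.

## 8 Conclusion and Future Work

Sharing generated samples changes the target of the ISL. It removes both tails under every $\ell$-norm, and under the $\ell_1$ norm it causes a collapse onto $K$ quantiles beyond $M\asymp K^3$. A circular loss keeps the computational saving and has the data distribution as its only minimizer.

The bias results assume exact ranks, i.i.d. mini-batches and an unrestricted generator. They make no claim about any particular implementation or reported experiment. The effect of a finite sigmoid slope on Theorem 5 remains open. So does the extension of Theorem 6 to losses that are not sums over bins, such as the unsquared Euclidean norm.

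# Appendix

## A Missing Proofs

### A.1 Proof of Theorem 3

We use two inequalities for a function $Z$ of independent variables (Boucheron et al., 2013).

- *Efron–Stein.* If $Z_i$ is any function of all the variables but the $i$-th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.
- *Bounded differences.* If changing the $i$-th variable changes $Z$ by at most $b_i$, then $\mathbb P(Z\le\mathbb EZ-x)\le\exp(-2x^2/\sum_ib_i^2)$.

The letters $c,c_0,C$ denote positive absolute constants. By enlarging $C$ in the theorem, we may assume that $K$ is large. Rescale the loss so that
$$\Phi(\mathbf n)^2=\|\mathbf n-M\mathbf u\|_2^2=\sum_kn_k^2-M^2h,$$
and put $B=M+M^2h$ and $H^*=\max H$.

We treat two settings together. In the *free* setting all $K$ cuts are uniform, and $(i,j)=(k(s),k(t))$ for fixed $s,t$. In the *pinned* setting one cut is at $0$, as in the definition of $\Gamma(0)$, and $(i,j)=(0,1)$. In both, (3) gives
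$$\mathbb E[\Phi(\mathbf n'+\mathbf e_i)-\Phi(\mathbf n'+\mathbf e_j)]=0. \tag{5}$$
The plan is to turn (5) into an approximate equality between $\mathbb ED_i$ and $\mathbb ED_j$.

Since $(1-1/K)^K\ge1/4$, every interval $I$ satisfies $\rho(I)\le4H^*(1+K|I|)$. Cell lengths have exponential tails at scale $1/K$. Thus, in both settings,
$$\mathbb ED_k^4\le C(H^*)^4\qquad\text{for each fixed }k\text{ and for }k\in\{i,j\}. \tag{6}$$

**Step 1: the loss is rarely small.** We claim that, with probability at least $1-e^{-cK}$,
$$\min_k\Phi(\mathbf n'+\mathbf e_k)\ge c_0\sqrt B. \tag{7}$$
If $Mh\le1/2$, then $\Phi^2\ge M-M^2h\ge B/3$ always. Otherwise consider, in the free setting,
$$Z=\|\mathbf n/M-\mathbf u\|_1=2-2\sum_k\min(n_k/M,h).$$
Jensen's inequality and Theorem 4 give $\mathbb EZ\ge1/3$. Moving a cut changes $Z$ by at most $2h$. Moving a data point changes it by at most $2/M<4h$. The squares of these bounds sum to at most $12h$, so $\mathbb P(Z<1/4)\le e^{-cK}$.

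Pinning one cut and reassigning the last data point changes $Z$ by at most $6h$. Since $\Phi\ge M\sqrt h\,Z$ and $B\le3M^2h$, the claim follows in both settings.

**Step 2: a weighted balance equation.** Let $\Sigma=\Phi(\mathbf n'+\mathbf e_i)+\Phi(\mathbf n'+\mathbf e_j)$. For $i\ne j$, the integrand in (5) equals $2(n'_i-n'_j)/\Sigma$ and is at most $\sqrt2$ in modulus. By (7), replacing $\Sigma$ with $\max(\Sigma,c_0\sqrt B)$ changes its mean by at most $\sqrt2e^{-cK}$.

Conditionally on the cuts, any function $\vartheta$ of the counts satisfies
$$\mathbb E[n'_i\,\vartheta(\mathbf n')]=(M-1)D_i\,\mathbb E\,\vartheta(\mathbf n''+\mathbf e_i).$$
Applying this to $i$ and to $j$, and using $\sqrt B\le2(M-1)$, we obtain
$$|\mathbb E[D_iw_i-D_jw_j]|\le Ce^{-cK}. \tag{8}$$
Here, with $S=\sum_k(n''_k)^2+2-M^2h$,
$$w_i=w(S+4n''_i+2,\ S+2n''_i+2n''_j),\qquad w(x,y)=\frac{\sqrt B}{\max(\sqrt{x_+}+\sqrt{y_+},\,c_0\sqrt B)}\le\frac1{c_0},$$
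and $w_j$ is defined symmetrically. The event $i=j$ contributes zero throughout.

**Step 3: no cell is large.** Since $\int_0^1H\le2h$, we can choose $s,t$ with $H(s)=H^*$ and $H(t)\le2h$. Then (8), in the free setting, gives $\mathbb E[D_iw_i]\le Ch$. Since $h\le\mathcal E(\rho)\le H^*$, we also have
$$\mathbb E w_i^{-2}\le\frac CB\Big(B+\mathbb E\sum_k(n''_k)^2\Big)\le\frac CB\,(B+M^2H^*)\le\frac{CH^*}h .$$
Two applications of the Cauchy–Schwarz inequality, together with (6), yield
$$(H^*)^2=(\mathbb ED_i)^2\le\mathbb E[D_iw_i]\,\mathbb E[D_i/w_i]\le Ch\,H^*\sqrt{H^*/h}.$$
Therefore $H^*\le Ch$, and (6) now reads $\mathbb ED_k^4\le Ch^4$.

**Step 4: the weights are almost constant.** Let $Q=\sum_kD_k^2$. Deleting the cut between cells $k-1$ and $k$ increases $Q$ by $2D_{k-1}D_k$. The Efron–Stein inequality gives $\operatorname{Var}Q\le Ch^3$ in both settings.

Up to a constant, $S$ is twice the number of pairs of data points that share a cell. Disjoint pairs are independent given $\mathbf D$, so
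$$\mathbb E[S\mid\mathbf D]=M+(M-2)(M-3)Q-M^2h,\qquad \operatorname{Var}(S\mid\mathbf D)\le C\Big(M^2Q+M^3\sum_kD_k^3\Big).$$
It follows that $\operatorname{Var}S\le C(M^2h+M^3h^2+M^4h^3)\le ChB^2$.

We also have $\frac32h\le\mathbb EQ\le Ch$ for large $K$. In the free setting, the lower bound follows from (4). In the pinned setting, deleting the pinned cut changes $\mathbb EQ$ by $O(h^2)$, and we apply (4) with $K-1$ cuts. Hence $\bar S=\mathbb ES$ satisfies
$$CB\ge\bar S\ge M(1-Ch)+\tfrac12M^2h\ge B/2 .$$

Put $\bar w=w(\bar S+2,\bar S)$, so that $\bar w\ge c$. The inequality $|\sqrt{x_+}-\sqrt y|\le|x-y|/\sqrt y$, valid for $y>0$, gives
$$|w_i-\bar w|\le C\big(|S-\bar S|+n''_i+n''_j\big)/B .$$
Moreover, $\mathbb E(n''_i)^2\le M\,\mathbb ED_i+M^2\,\mathbb ED_i^2\le ChB$, and likewise for $j$. Thus $\mathbb E(w_i-\bar w)^2\le Ch$, and the same holds for $w_j$. By (8) and the Cauchy–Schwarz inequality,
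$$|\mathbb ED_i-\mathbb ED_j|\le Ch^{3/2}. \tag{9}$$

**Step 5: conclusion.** In the free setting, (9) says that $H$ varies by at most $Ch^{3/2}$. Since $\int_0^1H\le2h$ and $\int H\,d\rho\ge2/(K+4)$, we get $H(0)=2h+O(h^{3/2})$.

In the pinned setting, (9) says that $\mathbb ED_1=\tau_-+O(h^{3/2})$, while
$$\tau_-+\mathbb ED_1=\int(1-t)^{K-1}d\rho(t)=H(0)+\int t(1-t)^{K-1}d\rho(t).$$
The last integral is $1/K$ times the mean of $D_1$ in the free setting, so it is $O(h^2)$. Therefore $\tau_-=h+O(h^{3/2})$. Reflection gives the same estimate for $\tau_+$. ∎

### A.2 Proof of Theorem 5

Throughout, $K$ is large, and constants may depend on $m$, on $\beta$ and on the test function. We have $|f'|,|f''|,|f'''|\le1$ on $[0,K]$, and $|f'|,f''\ge c$ on $[0,5]$. Consequently,
$$c\min\{|w-1|,(w-1)^2\}\le\Lambda(w)\le\tfrac12(w-1)^2,\qquad |f'(w)-f'(1)-f''(1)(w-1)|\le C\Lambda(w). \tag{10}$$

**Step 1: a finite batch randomizes the window length.** Let $r=Mh\to\infty$. Let $\kappa\in\{\lfloor r\rfloor,\lceil r\rceil\}$ be random with mean $r$ and, given $\kappa$, let $hT\sim\mathrm{Beta}(\kappa,M-\kappa)$. Both are independent of the samples.

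For integer $n$ we have $(n-r)_+=\mathbb E(n-\kappa)_+$. Hence
$$\frac d{dx}\,\frac1M\mathbb E(\mathrm{Bin}(M,x)-r)_+=\mathbb P(\mathrm{Bin}(M-1,x)\ge\kappa)=\mathbb P(hT\le x). \tag{11}$$
Since $\Phi(\mathbf n)=\frac2M\sum_k(n_k-r)_+$, this gives $J=2\,\mathbb E\sum_k(D_k-hT)_+$. This expression is convex in $\rho$, so stationary generators are global minimizers. Since $\mathbb ET=1$, Lemma 2 shows that they minimize
$$W=\mathbb E\,W_T(G).$$

Put $\eta=T-1$ and $v^2=\mathbb E\eta^2$. Then
$$v^2=\frac1{r^2}\Big[\frac{\mathbb E\,\kappa(M-\kappa)}{M+1}+\operatorname{Var}\kappa\Big]\sim\frac1r,\qquad\text{so}\quad Lv\to\beta .$$
Let $\varepsilon=\max(v,1/L)\to0$ and $\Omega=\{|\eta|\le\varepsilon^{3/4}\}$. The Chernoff bound for the binomial variable in (11) gives $\mathbb P(\Omega^c)\le2\exp(-c\varepsilon^{-1/2})$. Also $\mathbb ET^4\le\mathbb E(\kappa+3)^4/r^4\le C$. Therefore
$$\mathbb E[1+\eta^2;\Omega^c]=o(\varepsilon^3). \tag{12}$$

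**Step 2: an upper bound on $W$.** For $0<b\le1$, use the competitor
$$G_b(x)=\sum_{j=1}^K\min\{1,(x-j)_+/b\}.$$
Both $G_b(x)$ and $K-G_b(L-x)$ vanish for $x\le1-b$ and are at most $x+1$. The boundary terms of $W_T(G_b)$ thus have mean at most $2\,\mathbb E[(T+1)(|\eta|+b)]\le C(v+b)$.

On $[b,L]$, the function $G_b$ agrees with $\bar G(x)=\lfloor x\rfloor-1+\min\{1,(x-\lfloor x\rfloor)/b\}$. On $[0,b]$ the two differ by at most one. Since $\bar G(x+1)=\bar G(x)+1$ and $L$ is an integer,
$$\int_0^L(\Delta_T\bar G-1)^2=\int_0^L\big(\bar G(x+\eta)-\bar G(x)\big)^2dx\le L\eta^2\int_0^1(\bar G')^2=\frac{L\eta^2}b .$$
By (10), the minimizer satisfies $W\le C(v+b+Lv^2/b)$. Taking $b=\min(1,\varepsilon\sqrt L)$ gives
$$W\le C\big(\varepsilon\sqrt L+\varepsilon^2L\big)=o(L). \tag{13}$$

**Step 3: consequences of the bound.** Since $\mathbb P(\Omega)\ge1/2$, there is a deterministic $t$ with $|t-1|\le\varepsilon^{3/4}$ and $W_t(G)\le2W$. By (10), uniformly for $0\le z\le L-t$,
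$$\int_z^{z+t}G=z+\int_0^tG+\int_0^z(\Delta_tG-1)=z+O\big(W+\sqrt{LW}\big)=z+o(L).$$
Monotonicity gives $G(z)=z+o(L)$. Hence $X$ converges in distribution to a uniform variable, and $\tau_\pm\to0$. This settles the case $m=0$.

If $\beta<\infty$, then $\varepsilon\le C/L$, and (13) gives $W\to0$. Thus $\int_0^tG\to0$, and $\Delta_tG\to1$ in $L^1$ on bounded intervals. Induction gives $\int_{jt}^{(j+1)t}|G-j|\to0$ for each fixed $j$. By monotonicity and reflection,
$$G(x)\to\lfloor x\rfloor,\qquad K-G(L-x)\to\lfloor x\rfloor\qquad\text{for every fixed non-integer }x>0. \tag{14}$$
In particular, $\limsup L\tau_\pm\le1$.

**Step 4: the equilibrium equation.** By (11), $\gamma_k(\mathbf D)$ equals $\frac2M\mathbb P(hT\le D_k\mid\mathbf D)$ plus a term independent of $k$. So $\Gamma(x)=0$ says that the two cells adjacent to a cut at $x$ are equally likely to have mass at least $hT$.

This cut corresponds to the point $z=LR(x)$. By Theorem 1, $z$ ranges over $I=[L\tau_-,L-L\tau_+)$ and $G$ is continuous. An interval on which $G$ increases by $w$ avoids the other $K-1$ samples with probability $-f'(w)$. Therefore, for $z\in I$,
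$$\mathbb E\big[f'(\Delta_TG(z));\,z+T\le L\big]=\mathbb E\big[f'(\Delta_TG(z-T));\,T\le z\big]. \tag{15}$$

Suppose $\beta<\infty$ and take $z=L\tau_-\le2$. The right side of (15) is $-\mathbb P(T\le z)$. The left side is at most $-c$, because (14) gives $G(z+T)\le5$ on $\Omega$. Since $T\to1$ in probability, $\liminf L\tau_-\ge1$. Together with Step 3 and reflection, this proves $K\tau_\pm\to1$.

**Step 5: linearization.** Fix $m\ne0$ and put $\omega=2\pi m$. Let $\zeta$ be smooth on $[0,1]$ with $\zeta(0)=\zeta(1)=0$. If $\beta=\infty$, we also require $\zeta$ to have compact support in $(0,1)$. Define
$$\chi(x)=\zeta\Big(\frac{x-2}{L-4}\Big)\mathbf 1_{[2,L-2]}(x),\qquad\Theta(x)=\chi(x)e^{\mathrm i\omega x}.$$
The function $\Theta$ is Lipschitz, and we write $\psi=\Theta'$. By Step 3, the bounded function $\psi$ vanishes outside $I$. Multiplying (15) by $\psi(z)$ and integrating gives
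$$\mathbb E\int_0^{L-T}f'(\Delta_TG)\,\Delta_T\psi\,dx=0. \tag{16}$$

On $\Omega$ we have $T\le2$, so $\Delta_T\psi$ vanishes outside $[0,L-T]$ and has integral zero. On this event we also have $|\Delta_T\psi|\le C(|\eta|+1/L)\le C\varepsilon^{3/4}$, and Fubini's theorem gives
$$\int_0^{L-T}\Delta_TG\,\Delta_T\psi\,dx=\int\big[\Theta(y+T)+\Theta(y-T)-2\Theta(y)\big]\,dG(y).$$
Put
$$\mathcal D(y)=\mathbb E\big[\Theta(y+T)+\Theta(y-T)-2\Theta(y);\,\Omega\big].$$
Expand $f'$ about $1$ in (16). By (10), (12) and (13),
$$\Big|\int\mathcal D\,dG\Big|\le C\varepsilon^{3/4}W+CL\,\mathbb P(\Omega^c)=o(\varepsilon^2L). \tag{17}$$
The last step uses $\varepsilon^{-1/4}L^{-1/2}\le L^{-1/4}$.

For $4<y<L-4$, we expand $\chi$ about $y$ and use $e^{\mathrm i\omega T}=e^{\mathrm i\omega\eta}$ to get
$$e^{-\mathrm i\omega y}\mathcal D(y)=\mathbb E\big[2\chi(y)(\cos\omega\eta-1)+2\mathrm i\chi'(y)T\sin\omega\eta+\chi''(y)T^2\cos\omega\eta;\,\Omega\big]+O(L^{-3}).$$
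Since $\mathbb E\eta=0$, (12) gives $\mathbb E[T\sin\omega\eta;\Omega]=O(\varepsilon^2)$. Also $\chi'=O(1/L)$ and $\chi''=O(1/L^2)$. Hence, uniformly in this range,
$$\mathcal D(y)=e^{\mathrm i\omega y}\big[\chi''(y)-\omega^2v^2\chi(y)\big]+o(\varepsilon^2). \tag{18}$$

**Step 6: the case $\beta=\infty$.** For large $K$ we have $\varepsilon=v$ and $\chi''=o(v^2)$, and both $\chi$ and $\mathcal D$ vanish outside $(4,L-4)$. The total mass of $dG$ is $K$. Dividing (17) by $v^2K$ and using (18) gives $\mathbb E[\zeta(X)e^{\mathrm i\omega LX}]\to0$. Since $X$ is asymptotically uniform, this limit extends to every continuous $\varphi$.

**Step 7: the case $\beta<\infty$.** Now $\varepsilon\asymp1/L$, so (17) reads $L\int\mathcal D\,dG\to0$. The two ends also contribute to this integral.

For $x\le6$ we have $\chi(x)=\zeta'(0)(x-2)_+/L+O(L^{-2})$. Thus, uniformly for $y\in[0,4]$,
$$L\mathcal D(y)=\zeta'(0)\,e^{\mathrm i\omega y}\,(1-|y-2|)_++o(1).$$
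By (14), $dG$ converges locally to unit masses at the positive integers. The interval $[0,4]$ therefore contributes $\zeta'(0)+o(1)$. In the same way, since $L$ is an integer, $[L-4,L]$ contributes $-\zeta'(1)+o(1)$. Using (18) on the rest, we conclude that
$$\mathbb E\big[(\zeta''-\omega^2\beta^2\zeta)(X)\,e^{\mathrm i\omega LX}\big]\to\zeta'(1)-\zeta'(0).$$

The function $a_m$ satisfies $a_m''=\omega^2\beta^2a_m$ and $a_m(0)=a_m(1)=1$. Two integrations by parts give
$$\zeta'(1)-\zeta'(0)=\int_0^1(\zeta''-\omega^2\beta^2\zeta)\,a_m\,dx .$$
Every smooth $\varphi$ equals $\zeta''-\omega^2\beta^2\zeta$ for some smooth $\zeta$ vanishing at $0$ and $1$. The theorem follows for smooth $\varphi$, and then for continuous $\varphi$ by uniform approximation. ∎
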